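# Hitchhiking Across Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mengel's model of learning across games, two players learn both how to group games into analogy classes and what to play in each class. We ask whether play that settles down in *one* game must be a Nash equilibrium of that game while play in the others keeps moving. It need not be. Take any game with at least four actions per player and payoffs in [0,1], played with frequency below 1/13. For suitable other games, any of its pure profiles is played forever on an attractor of the learning dynamics. This holds with free reasoning and for any ratio of the noise rates. We also determine the worst possible error. With enough experimentation over partitions and vanishing reasoning costs, a player can lose at most $(1-f)/2f$ in a game of frequency $f$ in which play settles on a pure profile. This bound is sharp.

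*JEL Classification:* C72, C73, D83.

*Keywords:* Learning, Analogies, Dominated Strategies, Cycles.

## 1 Introduction

An observer usually sees people in only one of the many games they play. Suppose that in this game both players have long stopped changing their behavior. The usual inference is that they have reached a Nash equilibrium. In a single game the replicator dynamics supports this inference, since limits of interior solutions are Nash equilibria (Weibull 1995).

Mengel (2008) studies players who learn how to partition a set of games as well as how to act. Her argument for Nash play under small reasoning costs is that a player who errs in some game can put that game in a class of its own. The argument concerns rest points of the whole process. Our observer cannot tell whether the whole process is at rest. Is convergence in one game enough for equilibrium in that game?

To see what can go wrong, picture an employee who handles a rare task cautiously, although boldness would be better. She also has several routine tasks, which take turns in calling for caution. Whenever one of them does, she files it with the rare task, and this is her only way of being cautious in it. She also has a rule for that routine task alone, but she acquired it at times when caution was wrong. Separating the two tasks would therefore correct a small error and introduce a large one. The rare task moves from one class to the next and is handled in the same wrong way throughout. We call this *hitchhiking*.

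Normalizing payoffs to the unit interval, we prove the following.

- Any pure profile of any game with at least four actions per player can be sustained by hitchhiking if the game has frequency below 1/13. No reasoning cost is needed, and the result survives perturbations of all payoffs.
- This happens even though each player has learned a best reply for the game taken on its own.
- With enough experimentation over partitions and vanishing costs, the loss in a game of frequency $f$ is at most $(1-f)/2f$. With only two games it is zero.
- Three games suffice to approach this bound.

A player who cannot distinguish any games can lose up to $(1-f)/f$. In the worst case, then, nearly free reasoning removes exactly half of the error.

Section 2 describes the model and Section 3 states the results. Section 4 reviews related work and Section 5 concludes. All proofs are in the appendices.

## 2 The Model

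### 2.1 Games and Learning

Two players face games $\gamma_0,\gamma_1,\dots,\gamma_n$, $n\ge1$, with positive frequencies $f_j$ summing to one. Player $i$ has the same $M_i$ actions in every game. We call $\gamma_0$ the *observed game* and the games in $O=\{1,\dots,n\}$ the *outside games*. Outside payoffs lie in $[0,1]$. (Adding a constant to all payoffs does not affect the dynamics.)

Let $\mathcal G$ be the set of partitions of $\{0,\dots,n\}$. A partition with $Z$ classes costs $\Xi(Z)\in[0,\xi)$. The function $\Xi$ is either strictly increasing or identically zero.

We omit player superscripts where possible. A player uses partition $G$ with probability $q_G$ and action $a$ in class $g$ with probability $p_{ag}$. Her partition contains $g$ with probability $r_g=\sum_{G\ni g}q_G$, so her play in game $j$ is $\sigma_j=\sum_{g\ni j}r_gp_g$. Define

$$v_g(a)=\sum_{j\in g}f_j\,\pi^i(a,\sigma_j^{-i},\gamma_j),\qquad u_G=\sum_{g\in G}v_g(p_g)-\Xi(|G|),\qquad \bar u=\sum_Gq_Gu_G .$$

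We study the mean dynamics of Mengel's reinforcement process, her equations (5)–(6):

$$\dot p_{ag}=p_{ag}\,r_g\,[v_g(a)-v_g(p_g)]+\varepsilon(1-M_ip_{ag}),\tag{1}$$

$$\dot q_G=q_G\,[u_G-\bar u]+\lambda\varepsilon(1-|\mathcal G|q_G).\tag{2}$$

As in her Assumption A1, $\varepsilon\to0$ with $\lambda>0$ fixed. A larger $\lambda$ means that unused partitions are tried more often, relative to the rate at which actions are forgotten.

### 2.2 Play in the Observed Game

Fix a pure profile $d=(d^1,d^2)$ of $\gamma_0$. Player $i$'s *loss* at $d$ is

$$\delta^i=\max_a\pi^i(a,d^{-i},\gamma_0)-\pi^i(d,\gamma_0).$$

**Definition.** Play *settles on* $d$ if, along some sequence $\varepsilon\to0$, there are solutions of (1)–(2) with $\liminf_{t\to\infty}\sigma_0^i(d^i)\to1$ for both players. The profile $d$ is *sustained* if for every small $\varepsilon$ the system has an attractor, and the minimum of $\sigma^i_0(d^i)$ on this attractor tends to one for both players as $\varepsilon\to0$.

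An attractor is a nonempty compact invariant set that attracts a neighborhood of itself uniformly. Our constructions establish the stronger property, that $d$ is sustained. Our upper bound assumes only that play settles on $d$.

## 3 Results

### 3.1 An Example

Take four equally frequent outside games and give each player actions $d,b,c,c'$. Consider the following partitions and actions.

| Partition | $\gamma_0$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $\gamma_4$ |
|---|---|---|---|---|---|
| $G_1=\{\{0,1\},\{2\},\{3,4\}\}$ | $d$ | $d$ | $b$ | $c$ | $c$ |
| $G_2=\{\{0,2\},\{3\},\{4,1\}\}$ | $d$ | $c'$ | $d$ | $b$ | $c'$ |
| $G_3=\{\{0,3\},\{4\},\{1,2\}\}$ | $d$ | $c$ | $c$ | $d$ | $b$ |
| $G_4=\{\{0,4\},\{1\},\{2,3\}\}$ | $d$ | $b$ | $c'$ | $c'$ | $d$ |

The twelve classes are distinct, so a player can hold all these rules at once. Let $s_j(k)$ be the action that $G_k$ prescribes in $\gamma_j$, with $k$ read modulo 4. Each outside column contains each action once. We can therefore define the payoffs in outside game $j$ as follows.

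- Against $s_j(k)$, player 1 earns 1 from $s_j(k+1)$ and $2/3$ from $s_j(k)$.
- Against $s_j(k)$, player 2 earns 1 from $s_j(k)$ and $2/3$ from $s_j(k-1)$.
- All other payoffs, including those involving any further actions, are zero.

The players chase each other around $G_1,G_2,G_3,G_4$. At each step the next partition improves on the current one in all four outside games, and so it spreads faster than any rival. None of the twelve classes ever changes its action, and every row of the table prescribes $d$ in the observed game.

### 3.2 Sustaining Arbitrary Profiles

The example makes almost no use of the payoffs in $\gamma_0$.

**Proposition 1** *Let $M_1,M_2\ge4$. Let $\gamma_0$ be any game and $d$ any pure profile with*

$$f_0\max\{\delta^1,\delta^2\}<\frac{1-f_0}{12}.$$

*With the outside games of Section 3.1, there is $\bar\xi>0$ such that $d$ is sustained for every $\lambda>0$ and every cost function with $\xi<\bar\xi$, including zero costs. The same holds for all sufficiently close payoffs and frequencies.*

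**Proof.** Appendix B. ■

If the payoffs of $\gamma_0$ lie in $[0,1]$, the condition holds for every profile when $f_0<1/13$. In particular both actions may be strictly dominated. Games with fewer actions are covered by listing an action more than once. For instance, both players can cooperate forever in a Prisoner's Dilemma.

One might suspect that the players simply have too little experience with the observed game on its own. This is not the reason.

**Claim 1** *Suppose that the payoffs of $\gamma_0$ lie in $[0,1]$, $f_0<1/13$, and $\xi$ is small. On the attractor of Proposition 1, the probability that player $i$'s class $\{0\}$ assigns to best replies to $d^{-i}$ tends uniformly to one as $\varepsilon\to0$.*

**Proof.** Appendix B. ■

The obstacle is the class that is left behind. Splitting $\{0,k\}$ leaves $\{k\}$, which prescribes $b$ when $d$ is needed. That class is in full use in another part of the cycle, where $b$ is rewarded. Occasional experiments cannot undo this training, whatever the value of $\lambda$.

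### 3.3 A Bound on the Loss

For $B\subseteq O$ let $f(B)=\sum_{j\in B}f_j$, and put

$$\beta=\max_{B\subseteq O}\min\{f(B),f(O\setminus B)\}\le\frac{1-f_0}{2}.$$

**Proposition 2** *Let $\lambda>2(M_i-1)$. For any outside games, if play settles on $d$ then $f_0\delta^i\le\beta+\xi$.*

**Proof.** Appendix B. ■

Nothing is assumed here about how play evolves in the outside games. The bound arises because an error needs two disjoint groups of games, each weighty enough to offset it. The games grouped with $\gamma_0$ must keep their class at $d^i$. The remaining games must at times make it unattractive to correct the error and play $d^i$ everywhere else.

With a single outside game $\beta=0$. For small costs and large $\lambda$, the observer's inference is then correct, even if the outside game cycles.

### 3.4 Sharpness of the Bound

With two outside games $\beta=\min\{f_1,f_2\}$, and the bound cannot be improved for any frequencies.

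**Proposition 3** *Let $M_1\ge4$ and $M_2\ge7$, and fix frequencies $f_0,f_1,f_2$. Let $d$ be any profile of any game $\gamma_0$ such that $d^2$ is the unique best reply to $d^1$ and $f_0\delta^1<\min\{f_1,f_2\}$. There are two outside games and $\bar\xi>0$ such that $d$ is sustained for every $\lambda>0$ and every strictly increasing cost function with $\xi<\bar\xi$.*

**Proof.** Appendix B. ■

In the construction player 1 groups $\gamma_0$ alternately with $\gamma_1$ and with $\gamma_2$. Player 2 has small stakes along the cycle and moves slowly. Player 1 is thus almost always best responding in both outside games, and the full weight of one of them holds her error in place.

Taking $f_1=f_2$ and combining Propositions 2 and 3 gives a critical frequency.

**Corollary** *Let $M_1\ge4$, $M_2\ge7$ and $\lambda>2(M_1-1)$, and let $d^2$ be the unique best reply to $d^1$. If*

$$f_0<\frac1{1+2\delta^1},$$

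*some outside games sustain $d$ for all sufficiently small strictly increasing costs. If the reverse strict inequality holds and costs are sufficiently small, play cannot settle on $d$, whatever the number and payoffs of the outside games.*

For $\delta^1=1$ the critical frequency is one third. A player can forever take the worst payoff in place of the best in a game that she plays 33% of the time, but not in one that she plays 34% of the time.

## 4 Related Literature

The model is due to Mengel (2008, published 2012). Her Proposition 2 concerns asymptotically stable rest points, and our proofs do not use it. Jehiel (2005) obtains non-Nash behavior from exogenous analogy classes. Satpathy (2026) also fixes the classes, and finds that an agent's choices bias the experience collected in each class and can generate cycles. In our setting every partition is available at little or no cost, including the finest.

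The replicator dynamics eliminates strictly dominated strategies in a single game (Akin 1980). Hofbauer and Sandholm (2011) and Mertikopoulos and Viossat (2022) show that cycles can keep such strategies alive under other dynamics. We owe to this work the idea of looking at cycles. Their constructions add a slightly worse copy of a strategy to a game in which play cycles. Here play in the observed game is constant for both players up to vanishing noise, and both the game and the profile are arbitrary.

Errors caused by little practice with an alternative are familiar as competency traps (Levitt and March 1988). Banchio and Mantegazza (2022) show that slow updating of rarely used actions can produce recurrent cooperation among Q-learners. Hitchhiking differs in that the classes which block the correction are well practiced. The name is borrowed from genetics (Maynard Smith and Haigh 1974).

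Our outside games are variants of Shapley's (1964) cyclic game. Biggar and Papadimitriou (2026) study stable learning cycles in a single game. The logarithmic scale in Appendix A comes from models of rare mutations (Durrett and Mayberry 2011; Champagnat, Méléard and Tran 2021). We prove the version needed here, in which many classes have actions that we cannot control.

## 5 Conclusions

When players learn their analogies, constant behavior in one game need not indicate equilibrium. It may be produced by analogies that keep changing. The frequency of the game limits the size of the error, and we have found the exact worst case for one player.

Some questions remain open. When both players have the same loss $\delta$, our results place the critical value of $f_0\delta/(1-f_0)$ between $1/12$ and $1/2$ for large $\lambda$, but do not determine it. We have not treated mixed limits, or environments with only two or three actions per player. Finally, our constructions give local attractors of the mean dynamics, and we have not estimated how likely the stochastic process is to reach them.

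## References

[1] Akin, E. (1980), Domination or Equilibrium, Mathematical Biosciences 50, 239-250.

[2] Banchio, M. and G. Mantegazza (2022), Artificial Intelligence and Spontaneous Collusion, arXiv:2202.05946.

[3] Benaïm, M. (1999), Dynamics of Stochastic Approximation Algorithms, Séminaire de Probabilités XXXIII, 1-68.

[4] Biggar, O. and C. Papadimitriou (2026), Computing Stable Limit Cycles of Learning in Games, arXiv:2602.11315.

[5] Champagnat, N., S. Méléard and V.C. Tran (2021), Stochastic Analysis of Emergence of Evolutionary Cyclic Behavior in Population Dynamics with Transfer, Annals of Applied Probability 31, 1820-1867.

[6] Durrett, R. and J. Mayberry (2011), Traveling Waves of Selective Sweeps, Annals of Applied Probability 21, 699-744.

[7] Hofbauer, J. and W. Sandholm (2011), Survival of Dominated Strategies under Evolutionary Dynamics, Theoretical Economics 6, 341-377.

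[8] Jehiel, P. (2005), Analogy-Based Expectation Equilibrium, Journal of Economic Theory 123, 81-104.

[9] Levitt, B. and J.G. March (1988), Organizational Learning, Annual Review of Sociology 14, 319-340.

[10] Maynard Smith, J. and J. Haigh (1974), The Hitch-Hiking Effect of a Favourable Gene, Genetical Research 23, 23-35.

[11] Mengel, F. (2008), Learning Across Games, working paper, August. Published in Games and Economic Behavior 74 (2012), 601-619. Numbering refers to the working paper.

[12] Mertikopoulos, P. and Y. Viossat (2022), Survival of Dominated Strategies under Imitation Dynamics, arXiv:2209.08416.

[13] Satpathy, A. (2026), Coarse Learning in Markov Decision Problems, arXiv:2612.17088.

[14] Shapley, L.S. (1964), Some Topics in Two-Person Games, in: Advances in Game Theory, Princeton University Press, 1-28.

[15] Weibull, J. (1995), Evolutionary Game Theory, MIT Press.

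## A Appendix: Attracting Cycles

Fix for each player a family of *tracked* classes, and let $y$ list the mixed actions in all other classes. A *decision* is a player's choice of partition, or her choice of action in one tracked class. Its alternatives are called *options*. A *configuration* specifies an *incumbent* option for every decision, with incumbent partitions consisting of tracked classes.

A configuration and $y$ determine a state. The *advantage* $h_o$ of option $o$ is its growth rate at that state, ignoring noise. This is $u_G-\bar u$ for a partition and $r_g[v_g(a)-v_g(p_g)]$ for an action. Incumbents have advantage zero, as do actions in classes that are not in use.

A *cycle* is a periodic sequence of configurations, called *stages*, with two properties. Each stage differs from the next in exactly one decision, and the option about to enter has an advantage $h>0$. We say that this option *wins* the stage, and give the stage length $1/h$. The displaced option then has advantage $-h$ in the next stage.

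An option's *gain* in a stage is its advantage times the length of the stage, so the winner gains 1. A *run* is a finite sequence of consecutive stages.

**Lemma 1** *Suppose a cycle satisfies the following for every pure $y$.*

*(C1) Every option that is not always incumbent has negative total gain over a period.*

*(C2) The total gain of an option over a run is less than 1, unless the option wins one stage of the run and has zero gain in all the others.*

*Then for each $\lambda>0$ there are $\eta,C>0$ such that, for all small $\varepsilon$, the system (1)–(2) has an attractor on which:*

*(i) every option that is never incumbent has probability at most $\varepsilon^\eta$;*

*(ii) an option whose gain in some stage exceeds $1/2$ for all $y$ has probability at least $\varepsilon^{1/2}$ at some date in every interval of length $C\log(1/\varepsilon)$.*

**Proof.** Only partitions containing an untracked class have gains that depend on $y$. These options never win, and their gains are affine in $y$. Hence (C1) and (C2) hold for all $y$, uniformly.

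*Step 1: A periodic walk.* Give every option a *depth* $z_o\in[0,1]$, equal to zero for incumbents. In a *walk*, $y$ is fixed and depths follow

$$z_o(\tau)=\min\{1,\ z_o(\tau')-h_o(\tau-\tau')\}\tag{3}$$

as long as the configuration is unchanged on $[\tau',\tau]$. When a non-incumbent falls to depth zero, it replaces the incumbent of its decision.

Run the cycle for all $\tau\in\mathbb R$ with its prescribed stage lengths, taking $\tau=0$ in the middle of a stage. Put $z^*_o=0$ for permanent incumbents, and otherwise

$$z_o^*(\tau;y)=1-\max_{s\le\tau}\int_s^\tau h_o .$$

By (C1) the maximum can be taken over a bounded window, so $z^*$ is continuous in $y$. It satisfies (3), and (C2) gives $z^*\ge0$.

By (C2), at the end of a stage an option that is not a permanent incumbent has depth zero exactly when it has won a stage and had zero gain ever since. A displaced option immediately has negative gain. So the options of depth zero are precisely the incumbents and the current winner. Thus $z^*$ is a walk.

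*Step 2: Nearby walks merge with it.* Start a walk within distance $\rho$ of $z^*(0;y)$. Along $z^*$, at the end of each stage all options other than the incumbents and the winner have depths bounded away from zero. Depths are monotone within stages. By induction, for any fixed number of periods and small $\rho$, the walk passes through the same stages, with lengths within $O(\rho)$ of the prescribed ones. Along it,

$$z_o(\tau)=\min\Big\{z_o(0)-\int_0^\tau h_o,\ \ 1-\max_{0\le s\le\tau}\int_s^\tau h_o\Big\}.$$

Leave aside permanent incumbents. By (C1) there is $N$, independent of $y$ and of small $\rho$, such that after $N$ periods the first term is irrelevant and only the last $N$ periods matter for the second.

By (C2), a run ending just before a stage won by $o$ either has negative total gain for $o$ or consists of zero gains. For runs of at most $N$ periods, both properties survive small changes in stage lengths. After $N$ periods every winner therefore starts its stage at depth exactly 1, and every stage has exactly its prescribed length. After $2N+1$ periods the walk coincides with $z^*$ up to a shift in time.

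Let the walk continue for a further full period, and then stop it at the phase corresponding to $z^*(0;y)$. The stopping time is at least one period and at most some constant $T$. Fix $\rho$ small enough for all this, and smaller than every positive entry of $z^*(0;y)$ for all $y$.

*Step 3: Solutions follow walks.* Let $\Lambda=\log(1/\varepsilon)$ and $\tau=t/\Lambda$. For an option with probability $x_o$, put $z_o^\varepsilon=-\log(x_o+\varepsilon)/\Lambda$. Let $K_\varepsilon$ be the compact set of states with all coordinates at least $\varepsilon^2$ and $\|z^\varepsilon-z^*(0;y)\|_\infty\le\rho$. For small $\varepsilon$ it has nonempty interior: take $y$ uniform and $x_o=\varepsilon^{z_o^*}$ for non-incumbents.

Each equation in (1)–(2) has the form $\dot x_o=x_oH_o+\varepsilon_o(1-m_ox_o)$, with $H_o$ bounded, $m_o$ constant and $\varepsilon_o\in\{\varepsilon,\lambda\varepsilon\}$. Hence

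$$\frac{dz^\varepsilon_o}{d\tau}=-\frac{x_oH_o+\varepsilon_o(1-m_ox_o)}{x_o+\varepsilon},\tag{4}$$

which is uniformly bounded. Take $\varepsilon\to0$ and any solutions starting in $K_\varepsilon$. Along a subsequence the initial values of $y$ converge, and $z^\varepsilon$ converges uniformly on $[0,T]$ to some $z$. Every decision always has an option of limiting depth zero, so $z(0)$ is a starting point as in Step 2. We show that $z$ agrees with the resulting walk up to its stopping time.

Consider an interval on which all non-incumbents have positive limiting depth. Locally their probabilities are bounded by a positive power of $\varepsilon$, and so is $r_g$ for every untracked class. Thus $y$ moves by $o(1)$ and $H_o\to h_o$. Where $z_o<1$ we have $x_o/\varepsilon\to\infty$, so (4) gives $dz_o/d\tau=-h_o$. If $h_o>0$, (4) also gives $dz_o/d\tau\le-\min\{h_o,1,\lambda\}$, so the depth cannot remain at 1. These facts imply (3).

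Now consider a time at which the winner $o$ reaches depth zero, and let $o'$ be the incumbent of its decision. Near this time all other non-incumbents still have positive depth. So $y$ again moves by $o(1)$, and all other decisions remain pure in the limit. In particular the opponent's play is fixed, and $H_o-H_{o'}\to h_o>0$. By (4), $z_{o'}-z_o$ increases at rate $h_o$, while $\min\{z_o,z_{o'}\}=0$. The replacement therefore occurs as in the walk. Induction over stages completes the step.

*Step 4: The attractor.* For small $\varepsilon$, any coordinate below $2\varepsilon^2$ is increasing. Steps 2 and 3 then imply that, for small $\varepsilon$, every solution starting in $K_\varepsilon$ returns to its interior at a rescaled time between one period and $T$. Otherwise a sequence of counterexamples would contradict Step 3.

Let $\Phi$ be the flow and $U=\bigcup_{t\ge0}\Phi_t(\operatorname{int}K_\varepsilon)$. This set is open and is contained in the compact set $\bigcup_{0\le t\le\Lambda T}\Phi_t(K_\varepsilon)$, which $\Phi_{\Lambda T}$ maps into $U$. An open set with compact closure such that $\Phi_t(\bar U)\subset U$ for some $t>0$ contains an attractor (Benaïm 1999, Section 5).

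Along the walks of Step 2, options that are never incumbent have depths uniformly bounded away from zero. An option as in (ii) reaches a depth uniformly below $1/2$ during the final period. By Step 3 these bounds carry over to every passage from $K_\varepsilon$ back to $K_\varepsilon$. This gives (i), and (ii) with $C=2T$. ■

## B Appendix: Proofs from Section 3

We write $d$ also for a player's own component of the profile, and $M$ for her number of actions. One inequality is used twice. Let $\ell_a$ be $f_0$ times the loss from action $a$ against $d^{-i}$ in $\gamma_0$, and put

$$P=\sum_{a:\,\ell_a=0}p_{a\{0\}},\qquad R_0=\sum_ap_{a\{0\}}\ell_a .$$

Suppose the opponent plays $d^{-i}$ in $\gamma_0$ with probability $1-o(1)$. Then $v_{\{0\}}(a')-v_{\{0\}}(a)\ge(1-o(1))\ell_a$ whenever $\ell_{a'}=0<\ell_a$. Summing (1) over best replies gives

$$\frac{d}{dt}\log P\ge(1-o(1))\,r_{\{0\}}R_0-(M-1)\varepsilon.\tag{5}$$

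**Proof of Proposition 1.** Track the twelve classes in the table, with the stated actions as permanent incumbents. Let the pair of partitions follow the cycle

$$(G_k,G_k)\to(G_{k+1},G_k)\to(G_{k+1},G_{k+1})\to\cdots.$$

Every winner has advantage $(1-f_0)/3$, so every stage has length $3/(1-f_0)$.

Each player faces stages $E_1,F_1,E_2,F_2,\dots$. In both $E_k$ and $F_k$, action $s_j(k)$ pays her 1 in outside game $j$ and $s_j(k-1)$ pays her $2/3$. She holds $G_{k-1}$ in $E_k$ and $G_k$ in $F_k$.

Multiply all gains by four, so that the threshold in (C2) becomes 4. Playing $s_j(k)$ in game $j$ contributes the following amounts in the eight stages starting with $E_k$:

$$1,\ 0,\ 0,\ -1,\ -2,\ -3,\ -2,\ -3.\tag{6}$$

The observed game and the reasoning cost together contribute at most

$$\mu=\frac{12\,(f_0\max_i\delta^i+\xi)}{1-f_0}$$

per stage. Choose $\bar\xi$ so that $\mu$ is bounded away from 1. There are three kinds of options to check.

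*(a) The partitions $G_k$.* Their gains are four times (6), so (C1) and (C2) hold.

*(b) Non-incumbent actions in tracked classes.* A class of $G_k$ is in use only in $F_k$ and $E_{k+1}$. In these two stages, each of its outside games contributes $(-3,1)$, $(-1,-2)$ or $(-3,-2)$. The class contains one or two outside games, and only one if it contains $\gamma_0$. So the first gain is negative, the second is at most 2, and their sum is negative. This gives (C1) and (C2).

*(c) Other partitions.* Fix a pure $y$. We first show that only $G_k$ can prescribe $s_j(k)$ in all four outside games. A class whose only outside game is $j$ is $\{j\}$ or $\{0,j\}$, and plays $b$ or $d$. Hence the two games requiring $c$ (or $c'$) must share a class. Each of the other two outside games requires an action of its own. The one requiring $d$ must be grouped with $\gamma_0$, and the partition is $G_k$.

An action outside $\{d,b,c,c'\}$ contributes no more than any of these four. So it suffices to bound the contribution of actions $s_j(k_j)$, $j\in O$, where the $k_j$ are not all equal. We claim that over a run of $m$ stages it is at most $4-m$.

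For $m=4,\dots,11$, the largest sums of $m$ consecutive terms of the periodic sequence (6) are

$$0,\ -2,\ -5,\ -7,\ -10,\ -9,\ -9,\ -9.$$

Each further period subtracts 10. So for $m\ge4$ each game contributes at most $1-m/4$.

For $m\le3$, no game contributes a positive amount if the run starts at some $F_k$. If it starts at $E_k$, games with $k_j=k$ contribute 1 and the others at most $1-m$. At least one game is of the second kind, so the total is at most $4-m$. This proves the claim.

The total gain over the run is therefore at most $4-m+m\mu<4$. Over a period it is at most $-40+8\mu<0$.

Lemma 1 applies. Since all incumbent partitions prescribe $d$ in $\gamma_0$, part (i) shows that $d$ is sustained.

Finally, by (C1) only finitely many runs matter in (C2). The only cases of equality consist of a winning stage followed by stages of incumbency, and these are unaffected by perturbations. All other inequalities are strict, so the conditions persist for nearby payoffs and frequencies. ■

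**Proof of Claim 1.** Split the class $\{0,k\}$ of $G_k$. The new partition plays $b=s_k(k-1)$ in game $k$ and agrees with $G_k$ in the other outside games. In the quadrupled units above, its gain in $E_k$ is at least

$$3-\frac{12(f_0+\xi)}{1-f_0}>2$$

for all $y$, when $\xi$ is small. Apply Lemma 1(ii), and note that probabilities decay at a bounded exponential rate. It follows that there is $\alpha>0$ with $\int r_{\{0\}}\,dt\ge\alpha\varepsilon^{1/2}$ over every interval of length $W=C\log(1/\varepsilon)+1$.

Take a state of the attractor at which $P$ has its minimum value $P_*$, and consider the preceding interval of length $W$ on its orbit. By (5), $P\le P_*e^{M\varepsilon W}$ throughout this interval. Also $R_0$ is at least a positive constant times $1-P$. Integrating (5) gives, for some $\alpha'>0$,

$$0\ge\alpha'\varepsilon^{1/2}\big(1-P_*e^{M\varepsilon W}\big)-M\varepsilon W.$$

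Hence $P_*\to1$. ■

**Proof of Proposition 2.** Suppose play settles on $d$ and $\ell_d=f_0\delta^i>\beta+\xi$. Below, $o(1)$ denotes a term that is bounded, for all large $t$, by a number tending to zero with $\varepsilon$. Let $a$ be a best reply to $d^{-i}$ in $\gamma_0$.

Consider a class $g=\{0\}\cup B$ with $f(B)\le\beta$. Then $v_g(a)-v_g(d)\ge\ell_d-\beta-o(1)>0$. Whenever $p_{dg}\ge2p_{ag}$, equation (1) gives

$$\frac d{dt}\log\frac{p_{dg}}{p_{ag}}\le\varepsilon\Big(\frac1{p_{dg}}-\frac1{p_{ag}}\Big)\le-\varepsilon .$$

So eventually $p_{dg}\le2/3$, and therefore $r_g\le3(1-\sigma_0(d))=o(1)$. This includes $g=\{0\}$.

With probability $1-o(1)$, then, the player chooses $d$ on a class $\{0\}\cup B$ with $f(B)>\beta$. By the definition of $\beta$, such a set has $f(O\setminus B)\le\beta$. Since outside payoffs lie in $[0,1]$,

$$\bar u\le v_{\{0\}}(d)+v_O(d)+\beta+o(1).$$

Now consider the partition $S=\{\{0\},O\}$ and put $R_O=v_O(d)-v_O(p_O)$. For small $\varepsilon$ and large $t$,

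$$u_S-\bar u\ge\ell_d-\beta-\xi-o(1)-R_0-R_O\ge-R_0-R_O.\tag{7}$$

Let $\langle\cdot\rangle$ denote limits of time averages along a common sequence of horizons. For fixed $\varepsilon$ all probabilities are eventually bounded away from zero, so their logarithmic derivatives average to zero.

Since $q_S\le r_{\{0\}}$ and $R_0\ge0$, inequality (5) gives $\langle q_SR_0\rangle\le(1+o(1))(M-1)\varepsilon$.

The only partition containing $O$ is $S$, so $r_O=q_S$. Thus $\frac d{dt}\log p_{dO}\ge q_SR_O-(M-1)\varepsilon$, which gives $\langle q_SR_O\rangle\le(M-1)\varepsilon$.

Averaging (2) for $S$, and using (7) and $q_S=o(1)$, we obtain

$$\lambda\varepsilon(1-o(1))=\langle q_S(\bar u-u_S)\rangle\le(2+o(1))(M-1)\varepsilon .$$

This contradicts $\lambda>2(M-1)$. ■

**Proof of Proposition 3.** The payoffs specified below for outside game $j$ are to be multiplied by $\beta/f_j\le1$. Both games then have weight $\beta$, and we measure advantages in units of $\beta$. Put $\ell=f_0\delta^1/\beta<1$ and fix $0<\kappa<1-\ell$. We take $\theta>0$ small, and then $\bar\xi$ small.

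*The games.* Choose actions $c_1,c_2,c_3\ne d$ for player 1, with $c_{k+3}=c_k$, and actions $b_1,\dots,b_6\ne d$ for player 2. Phases $k$ are read modulo 6. In phases 1, 2, 3 we call game 1 *tied* and game 2 *free*. In phases 4, 5, 6 the roles are reversed.

Against $b_k$, player 1 earns 1 from $d$ in the tied game of phase $k$. In the free game she earns 1 from $c_k$ and $1-\kappa$ from the other two $c$'s. All her other outside payoffs are zero.

Player 2 earns zero from actions other than the $b$'s, and $\frac12+\theta w$ from $b_m$. Against $c_k$ in the free game of phase $k$,

$$w=\begin{cases}1&m=k+1,\\0&m=k,\\-11&m=k-1,\\-9&\text{otherwise.}\end{cases}$$

Against $d$, the value of $w$ is given by the following table. Against any further action $w=0$.

| | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ | $b_6$ |
|---|---|---|---|---|---|---|
| game 1 | −1 | 0 | 0 | 0 | −9 | −9 |
| game 2 | 0 | −9 | −9 | −1 | 0 | 0 |

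*The cycle.* Player 2 always holds $\{\{0\},\{1,2\}\}$, with incumbent $d$ in $\{0\}$. These two classes are her tracked classes. For player 1 we track $\{0,1\}$ and $\{0,2\}$, both with permanent incumbent $d$, and the singletons $\{1\}$ and $\{2\}$.

Write $Q_k$ when player 1 groups $\gamma_0$ with the tied game of phase $k$ and plays $c_k$ in the free game. Her unused singleton has incumbent $c_3$. Listing also player 2's action in $\{1,2\}$, the cycle is

$$(Q_1,b_1),\ (Q_1,b_2),\ (Q_2,b_2),\ (Q_2,b_3),\ (Q_3,b_3),\ (Q_3,b_4),\ (Q_6,b_4),$$

followed by the same seven stages with all indices increased by 3.

The *long* stage $L_k=(Q_k,b_k)$ is won by $b_{k+1}$, with advantage $2\theta$ if $k\in\{1,4\}$ and $\theta$ otherwise. All other stages are *short*. In the two *switching* stages $(Q_3,b_4)$ and $(Q_6,b_1)$, player 1 changes partition, with advantage $2-\kappa$. In the remaining short stages she changes her action in the free game, with advantage $\kappa$.

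*Player 1's options.* The two partitions she uses, and the actions $c_k$ in her tracked singletons, each win once per period. They have nonpositive gain in every other stage, and gain of order $-1/\theta$ in some long stage. They satisfy (C1) and (C2).

Consider her remaining options. Outside the switching stages she earns at least $2-\kappa$ from the two outside games. A partition that pools these games earns at most 1 from them, and so does the finest partition. A deviation from $d$ in the tied class has advantage at most $\ell-1$. A deviation from the $c$'s in the free class has advantage at most $\kappa-1$. So outside the switching stages, whenever its decision is in use, each remaining option has advantage at most

$$-(1-\kappa-\ell)+\xi/\beta<0 .$$

In a switching stage its advantage is at most $1+\ell+\xi/\beta<2-\kappa$, so its gain is less than 1. Any two stages in which it gains are separated by a long stage with gain of order $-1/\theta$. Conditions (C1) and (C2) follow.

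*Player 2's options.* Fix a pure $y$. An option that departs from $d$ in $\gamma_0$, or from the $b$'s in an outside game, has negative advantage in every stage when $\theta$ and $\xi$ are small. This covers all partitions grouping $\gamma_0$ with an outside game.

Every remaining non-permanent option prescribes a *pair* of $b$'s, one for each outside game. It is either an action in $\{1,2\}$ or the finest partition. We first bound the gains of an arbitrary pair, ignoring costs.

Gains in short stages are $O(\theta)$. Gains in long stages are multiples of $1/2$ and are at most 1. A positive gain in $L_k$ requires one of the following:

- the action in the free game is $b_{k+1}$;
- $k\in\{1,4\}$ and the action in the tied game is $b_{k+1}$, $b_{k+2}$ or $b_{k+3}$.

In either case that action has $w=-9$ in $L_{k-1}$, where the pair's gain is then below $-3$. Moreover every pair has a gain below $-3$ in $L_1$ or $L_3$, because its action in game 2 cannot belong to both $\{b_1,b_2\}$ and $\{b_3,b_4\}$. The long stages of a period therefore total less than $-2$. This proves (C1), and shows that only runs of bounded length matter for (C2).

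Take a run with total gain at least 1. For small $\theta$ its long stages must total at least 1. By the preceding paragraph, its first long stage has gain 1 and all its later long stages have gain 0. We show that none of its short stages has positive gain.

This is immediate for the stages $(Q_k,b_{k+1})$, where $b_{k+1}$ is a best reply in each outside game separately. By symmetry it remains to consider $(Q_3,b_1)$, which lies between $L_6$ and $L_1$. There the incumbent has $w=-1$ in game 1 and $w=-9$ in game 2.

If this stage precedes the first long stage of the run, then the pair gains 1 in $L_1$, so it plays $b_2$ in game 2. Its advantage in $(Q_3,b_1)$ is at most $\theta(1-2)<0$.

Otherwise $L_6$ belongs to the run and has nonnegative gain. The pair then plays $b_6$ or $b_1$ in game 1, and one of $b_4,b_5,b_6,b_1$ in game 2. Playing $b_4$ in game 2 would force $b_1$ in game 1 and zero gain in $L_6$. Then $L_5$ would also belong to the run and have negative gain, which is impossible. With the remaining actions, the pair does no better than the incumbent in either game at $(Q_3,b_1)$.

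Thus a pair gains at most 1 over any run, with equality only if it gains 1 in one long stage and zero in all other stages. An action in $\{1,2\}$ gains 1 only in the stage that it wins, so it satisfies (C2). For the finest partition, the additional cost $\Xi(3)-\Xi(2)>0$ makes every such inequality strict.

Lemma 1 applies. In every configuration both players choose $d$ in $\gamma_0$, so $d$ is sustained. ■
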